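\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{adv}{Advantage}
\newtheorem{contr}{Contribution}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\kl}{\mathrm{kl}}
\title{Finite-Sample Formulas and Optimal Sample Sizes\\ for F Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Abstract: We construct a statistic for the F measures whose tails are bounded by binomial tails, in finite samples and for every prediction rule. The bounds are attained at every value of the F measure and every prevalence. They give confidence intervals with guaranteed coverage and guaranteed length. We also find the smallest number of positive cases with which any method can estimate an F measure to within $\eps$. The error in this number is $O(1)$ for equal-tailed intervals and $o(1/\eps)$ for unrestricted intervals.

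MSC-class: 62F25, 62C20, 60E15

\section{Introduction}

An F measure summarizes how well a binary prediction $A$ agrees with a binary label $Z$. As an illustration, consider the orange juice data analyzed by Jiang (2020). There $Z=1$ marks a purchase of the Citrus Hill brand, and $A=1$ means that a logistic regression predicts such a purchase. A case with $Z=1$ is called a positive. The outcomes $(Z,A)=(1,1),(0,1),(1,0)$ are true positives, false positives and false negatives. For weights $a,b>0$, let
$$
\tau=\frac{E(ZA)}{E(ZA)+aE(A(1-Z))+bE(Z(1-A))}.
$$
The F-beta measure is the case $a=1/(1+\beta^2)$, $b=1-a$.

Jiang (2020) shows that the sample version of $\tau$ from $n$ observations is asymptotically $N(\tau,\nu/n)$, and that for every prediction rule
\begin{equation}\label{old}
\nu EZ\le \frac{V(\max\{a,b\})}{b},\qquad V(x)=\max_{0\le t\le1}t(1-t)(1-t+xt)^2 .
\end{equation}
By this bound, a new orange juice study would need about ten thousand positives to estimate F0.5 to within $0.02$ at the 95\% level. The level itself rests on a normal approximation at a fixed distribution.

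{\em Can the accuracy be guaranteed at the planned sample size, for every rule? How few positives will do?}

Previous works include Bayesian intervals (Goutte and Gaussier 2005), delta method intervals for averaged F1 scores (Takahashi et al.\ 2022), and power calculations for specified classifiers (Hsu, Liu and Shyr 2025). For F1, conditioning leads to a binomial distribution and an exact interval; see Lam, Gopal and Qian (2023). For general $\beta$, Ye et al.\ (2012) give a finite-sample deviation bound of order $1/(\sqrt n\,EZ)$, whereas the standard error has order $1/\sqrt{nEZ}$. Exact intervals can also be obtained by writing a hypothesis on $\tau$ as one on a bounded mean and using Gaffke's test. Vlassis and Thomas (2026) proved that test valid, and Ming et al.\ (2026) proved the associated interval for a mean asymptotically efficient. For a single binomial parameter, shortest fixed-width intervals can be computed by the Push algorithm of Lorden and Asparouhov; see Bartroff and Chakraborty (2025).

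The closest later work is that of Jiang and Yuan (2026), which we know only through the account in Jiang (2026). By that account it gives asymptotic variances and worst-case variance bounds for F measures and related metrics. Our Proposition 1, which finds the exact worst-case variance, may therefore overlap with it. Our main results are Propositions 2 and 3, which contribute the following.

\begin{contr}
We replace the bound on the asymptotic variance by an attained, finite-sample bound on tail probabilities. It yields an explicit planning rule that involves no approximation and has the best possible leading constant. For every $\beta<1$ this constant is smaller than the one in (\ref{old}).
\end{contr}

\begin{contr}
We determine the smallest sufficient number of positives, over all estimators, beyond its leading term. For equal-tailed intervals and small $\eps$, it is exactly the number needed in a one-parameter binomial problem.
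\end{contr}

The tail bound, the coverage and the leading term of the sample size hold for all $a,b>0$, that is, for the index of Tversky (1977).

\section{Main results}
\subsection{Formulas}

Throughout, the pairs $(Z_i,A_i)$ are iid with $EZ>0$. We fix $\alpha\in(0,0.3]$ and put $z=\Phi^{-1}(1-\alpha/2)>1$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. For $0<\tau<1$ and $q=(1-\tau)/\tau$, the asymptotic variance in Jiang (2020) is
$$
\nu=\frac{\tau^4}{E(ZA)}\left\{q^2+\frac{a^2E(A(1-Z))+b^2E(Z(1-A))}{E(ZA)}\right\}.
$$
The function
$$w(\tau)=\tau(1-\tau)(1-\tau+b\tau)^2/b$$
is strictly log-concave. Its maximum $V(b)/b$ is attained at
$$
\tau_o=\frac{2}{2+3\bar b+\sqrt{9\bar b^2-4\bar b+4}},\qquad \bar b=1-b .
$$

\begin{prop}
Let $a,b>0$ and $d=a-b$.

(i) Among the distributions with index $\tau\in(0,1)$, the largest value of $\nu EZ$ is
$$
M(\tau)=\begin{cases}
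w(\tau)&\text{if } q\ge d,\\
\tau^2(1-\tau)(1-\tau+a\tau)&\text{if } q(q+a)\le bd,\\
(1-\tau+b\tau)^2(1-\tau+d\tau)^2/(4bd)&\text{otherwise.}
\end{cases}
$$

(ii) Let $W=\max_\tau M(\tau)$. If $a>b$, then $W<V(a)/b$. Moreover, $W=V(b)/b$ if and only if $d\le(1-\tau_o)/\tau_o$. This condition holds for every F measure.
\end{prop}

Some values for F measures are as follows. The ratio of the last row to the middle row tends to $64/27$ as $\beta\to0$.
\begin{center}
\begin{tabular}{llllll}
$b=1-a$&.1&.2&.3&.4&.5\\
$bW=V(b)$&.1130&.1215&.1311&.1422&.1549\\
$V(\max\{a,b\})$&.2262&.2050&.1861&.1695&.1549
\end{tabular}
\end{center}

We now sample until the $m$th positive appears, as in Haldane (1945). Let $X$ and $K$ be the numbers of true and false positives observed. Define
$$
\kappa=\frac ab,\qquad r=\frac{E(ZA)}{EZ},\qquad f=\frac{E(A(1-Z))}{EZ},\qquad \rho=\frac{r}{1+\kappa f}.
$$
Then
$$\tau=g(\rho),\qquad g(x)=\frac{x}{b+(1-b)x}\quad(0\le x\le1).$$
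We set $g(x)=0$ for $x<0$ and $g(x)=1$ for $x>1$. Note that
\begin{equation}\label{gw}
g'(x)^2x(1-x)=w(g(x))\qquad(0\le x\le 1).
\end{equation}

Our statistic $Y$ is a randomized version of $mX/(m+\kappa K)$, the plug-in estimate of $m\rho$. Assume $m\ge\kappa$ and put $k=\min\{m,\lfloor m/\kappa\rfloor\}$.
\begin{enumerate}
\item Give each true positive and each false positive an independent mark, uniform on $(0,1)$.
\item For $c=0,\dots,k$, let $K_c$ count the false positives with mark at most $\kappa c/m$. Let $N$ be the largest such $c$ with $c+K_c\le X$.
\item If $N<k$, set $Y=N$. If $N=k$, set $Y=k/U_*$, where $U_*$ is the $(k+K_k)$th smallest mark among the true positives.
\end{enumerate}

The interval is built from beta quantiles, following Clopper and Pearson (1934). For $1\le c\le m$, let $p_c^-$ be the $\alpha/2$ quantile of $\mathrm{Beta}(c,m-c+1)$. Let $p_c^+$ be the larger of its $1-\alpha/2$ quantile and $(c+1)/(m+1)$. Put $p_0^-=0$ and
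$$
[\tau_L,\tau_U]=\begin{cases}
[\,g(p_Y^-),\ g(p_{Y+1}^+)\,]&\text{if }Y<k,\\
[\,g(Yp_k^-/k),\ g(Yp_k^+/k)\,]&\text{if }Y\ge k.
\end{cases}
$$

\begin{prop}
Let $a,b>0$ and $m\ge\kappa$. For every distribution of $(Z,A)$ we have:

(i) Let $u\in\{1,\dots,k\}\cup[k,\infty)$, $c=\min\{u,k\}$ and $p=c\rho/u$. Then
\begin{align*}
P(Y\ge u)&\le P(\Bin(m,p)\ge c)&&\text{if } p\le c/m,\\
P(Y< u)&\le P(\Bin(m,p)< c)&&\text{if } p\ge (c+1)/(m+1).
\end{align*}
Both are equalities if $f=0$. They are thus attained for every $\tau$ and every $EZ$.

(ii) $P(\tau<\tau_L)\le\alpha/2$ and $P(\tau>\tau_U)\le\alpha/2$.

(iii) Suppose $a+b=1$, and let
$$\eta=z\sqrt{\frac Wm}+\frac1{bm}.$$
If $\eta\le0.1$, then $\tau_U-\tau_L\le2\eta$ for every sample.
\end{prop}

\begin{rem}
For $u\le k$, Result (i) says that $Y$ has lighter tails than $\Bin(m,\rho)$. It resembles the theorem of Hoeffding (1956) on Bernoulli trials with unequal probabilities. When $a\le b$ there is also a simpler route to the binomial. Keep all positives, keep each false positive with probability $\kappa$, and discard the rest. Each retained case is then a true positive with probability $\rho$. This route is closed when $\beta<1$, because then $\kappa>1$.
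\end{rem}

Next consider an arbitrary, possibly randomized, estimator $T$ that uses the data up to the $m$th positive. Call it {\em accurate} if $P(|T-\tau|>\eps)\le\alpha$ for every distribution. Call it {\em centrally accurate} if both $P(T>\tau+\eps)$ and $P(T<\tau-\eps)$ are at most $\alpha/2$ for every distribution. Let $m^*$ and $m^c$ be the smallest $m$ for which such estimators exist.

By the {\em binomial model} we mean the submodel with $f=0$ and with any one known value of $EZ$. In it $X\sim\Bin(m,\rho)$ is sufficient. Let $m^c_{\rm bin}$ be the analogue of $m^c$ in this model, and put
$$m_0=z^2W/\eps^2 .$$

\begin{prop}
Fix $a,b,\alpha$ and let $\eps\to0$.

(i) For all $a,b>0$, both $m^*/m_0$ and $m^c/m_0$ tend to $1$. The plug-in estimator is centrally accurate with $(1+o(1))m_0$ positives.

(ii) If $a+b=1$, then $m^c=m^c_{\rm bin}$ for all sufficiently small $\eps$, and
$$m^c=\frac{z^2W}{\eps^2}+O(1).$$

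(iii) If $a+b=1$, then
$$
m^*=\frac{z^2W}{\eps^2}-\frac{2zW\sqrt h}{\eps}+o\Big(\frac1\eps\Big),
$$
where
$$
h=\frac1{2\tau_o^2}+\frac1{2(1-\tau_o)^2}+\frac{a^2}{(1-a\tau_o)^2}.
$$
The same expansion holds in the binomial model.
\end{prop}

\begin{rem}
The saving in (iii) comes from shrinking toward $\tau_o$. The idea is that of the minimax binomial estimator of Hodges and Lehmann (1950), and of second-order minimax theory (Levit 1980).
\end{rem}

\subsection{Advantages}

These formulas have two advantages in planning a study.

\begin{adv}
The coverage and the length are both guaranteed before the prediction rule is chosen. No preliminary estimate of $EZ$ is needed.
\end{adv}

\begin{adv}
The leading term of the planned size cannot be reduced. For F measures this remains so even if the prevalence is known and the rule is known to make no false positives.
\end{adv}

\begin{cor}
Let $a+b=1$ and $0<\eps\le0.1$. If
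$$
m\ge\frac{z^2V(b)}{b\,\eps^2}+\frac{2}{b\,\eps},
$$
then $[\tau_L,\tau_U]$ has coverage at least $1-\alpha$ for every distribution, and half width at most $\eps$ for every sample.
\end{cor}

Indeed, the condition gives $\eps>1/(bm)$ and $m\{\eps-1/(bm)\}^2\ge m\eps^2-2\eps/b\ge z^2W$, so $\eta\le\eps$.

The corollary also applies when the total size $n$ is fixed. Use the data up to the $m$th positive, and report $[0,1]$ if there are fewer than $m$ positives. This can only increase the coverage. By the Chernoff bound $P(\Bin(n,EZ)\le m)\le\exp\{-(nEZ-m)^2/(2nEZ)\}$ for $nEZ\ge m$, the half width is at most $\eps$ with probability at least $1-\gamma$ once
$$nEZ\ge m+\sqrt{2m\log(1/\gamma)}+2\log(1/\gamma).$$

The guarantees have a price. The interval uses auxiliary random numbers. It is also calibrated to the hardest rule, so for an easy rule it can be wider than the Wald interval.

\subsection{Example application}

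Return to the orange juice study, with $(a,b)=(0.8,0.2)$, $z=1.96$ and $\eps=0.02$. The bound (\ref{old}) asks for about $1.96^2(0.2050)/\{0.2(0.02)^2\}\approx9844$ positives. Jiang (2020) reports 10250 after rounding the target standard error.

Here $\tau_o=0.2873$ and $W=0.60726$, so $m_0=5832.1$. Corollary 1 asks for
$$m\ge5832.1+500,\qquad\text{that is, } m=6333 .$$
This is 36\% below 9844, and the 95\% level now holds without approximation. With $EZ=0.615$, the expected number of purchases falls from about 16000 to about 10300.

For comparison, $h=8.12$, and the two terms in Proposition 3(iii) give $5832-339=5493$. This is an asymptotic indication of the least that any method could use.

\subsection{Numerical evidence for the propositions}

Proposition 2(i) can be checked by direct summation in a small case. Take F0.5 and $m=4$. Then $\kappa=4$, $k=1$ and $\{Y\ge1\}=\{X-K\ge1\}$. The table gives $P(Y\ge1)$ at the two boundary values $\rho=1/4$ and $\rho=2/5$, as the recall $r$ varies with $\tau$ held fixed.
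\begin{center}
\begin{tabular}{lllll}
&$r=\rho$&$r=.5$&$r=.8$&$r=1$\\
$\rho=1/4$&.6836&.6646&.6543&.6531\\
$\rho=2/5$&.8704&.8712&.8888&.9065
\end{tabular}
\end{center}
The column $r=\rho$ holds the binomial probabilities. As predicted, they are the maximum of the first row and the minimum of the second.

As a check of Proposition 1, the orange juice data have estimated $\tau=0.861$ and $\nu EZ\approx535(0.0162)^2(0.615)\approx0.086$, while $M(0.861)\approx0.087$.

\section{Proofs of the propositions}

\subsection{Proof of Proposition 1}

For (i): Put $u=1/r$. The ratio of false negatives to true positives is $u-1$. The ratio of false positives to true positives is $\{q-b(u-1)\}/a$. So for given $\tau$, the possible values of $u$ fill $[1,1+q/b]$, and
\begin{equation}\label{quad}
\nu EZ=\tau^4u\{q(q+a)-bd(u-1)\}=\tau^4\{(q+b)(q+d)u-bdu^2\}.
\end{equation}
If $d\le0$, this increases in $u$. If $d>0$, it is strictly concave with vertex $(q+b)(q+d)/(2bd)$. The vertex is at least $1+q/b$ exactly when $q\ge d$, and at most $1$ exactly when $q(q+a)\le bd$. Evaluating at the right endpoint, the left endpoint and the vertex gives the three expressions.

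For (ii): The function $M$ is continuous and tends to $0$ at both ends of $(0,1)$, so its maximum is attained. If $a>b$, then (\ref{quad}) gives
$$M(\tau)\le\tau^4q(q+a)(q+b)/b<\tau^4q(q+a)^2/b\le V(a)/b.$$

If $d\le0$, then $M=w$. If $d>(1-\tau_o)/\tau_o$, then at $\tau_o$ the right endpoint is not optimal, so $M(\tau_o)>w(\tau_o)$. In the remaining case $\tau_1=1/(1+d)\ge\tau_o$, and $M=w$ on $(0,\tau_1]$. Let $\bar M$ be the value at the vertex. Then $\bar M\ge M\ge w$ everywhere, with equality at $\tau_1$. Hence $\bar M'(\tau_1)=w'(\tau_1)\le0$. Since $\bar M$ is log-concave, $M\le\bar M\le w(\tau_1)$ on $[\tau_1,1)$. Thus $W=V(b)/b$.

For an F measure, $d<1$ and $\tau_o<1/2$, so the condition holds. Q.E.D.

\subsection{Proof of Proposition 2}

Write $\mathrm{NB}(m,f)$ for the distribution with masses $\binom{m+j-1}{j}f^j(1+f)^{-m-j}$, $j\ge0$, and mean $mf$. The main step is the following comparison.

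\begin{lem}
Fix integers $1\le c\le m$ and $p\in[0,1]$. For $f\ge0$ such that $r=p(1+mf/c)\le1$, let $X\sim\Bin(m,r)$ and $K\sim\mathrm{NB}(m,f)$ be independent. Then $H(f)=P(X-K\ge c)$ is nonincreasing in $f$ if $p\le c/m$, and nondecreasing in $f$ if $p\ge(c+1)/(m+1)$.
\end{lem}

Proof. The cases $p=0,1$ are trivial. By continuity it suffices to find the sign of $H'$ when $f>0$ and $0<r<1$. For $i\ge1$ and $j\ge0$, telescoping gives
$$
\partial_rP(X\ge i)=\frac irP(X=i),\qquad \partial_fP(K\le j)=-\frac{m+j}{1+f}P(K=j).
$$
Also $dr/df=rm/(c+mf)$. With $\mu=E(K\mid X-K=c)$ we obtain
\begin{equation}\label{der}
\frac{H'(f)}{mP(X-K=c)}=\frac{c+\mu}{c+mf}-\frac{m+\mu}{m+mf}=\frac{(m-c)(\mu-mf)}{(c+mf)(m+mf)}.
\end{equation}
This vanishes if $c=m$. Let $c<m$, so that $0<\mu<m-c$. The conditional masses $\pi_j=P(K=j\mid X-K=c)$ satisfy, for $0\le j\le m-c$,
\begin{equation}\label{rec}
(j+1)(c+j+1)\pi_{j+1}=\omega(m-c-j)(m+j)\pi_j,\qquad \omega=\frac f{1+f}\cdot\frac r{1-r}.
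\end{equation}

First let $p\le c/m$. Sum (\ref{rec}) over $j$. Since $j(c+j)$ is convex and $(m-c-j)(m+j)$ is concave, Jensen's inequality gives
$$
\frac{\mu}{m+\mu}\cdot\frac{c+\mu}{m-c-\mu}\le\omega .
$$
Suppose $\mu>mf$. Then the first factor exceeds $f/(1+f)$. The second exceeds $r/(1-r)$, because $(c+\mu)/m>(c+mf)/m\ge r$. This is a contradiction, so $\mu\le mf$.

Now let $p\ge(c+1)/(m+1)$. Divide (\ref{rec}) by $c+j+1$ and then sum. The function $(m-c-j)(m+j)/(c+j+1)$ is convex in $j$, as it differs from $(m+1)(m-c-1)/(c+j+1)$ by an affine function. Therefore
$$
\frac{\mu}{m+\mu}\cdot\frac{c+1+\mu}{m-c-\mu}\ge\omega .
$$
Suppose $\mu<mf$. Then the first factor is below $f/(1+f)$. The second is below $r/(1-r)$, because
$$\frac{c+1+\mu}{m+1}<\frac{c+1}{m+1}\Big(1+\frac{mf}c\Big)\le r.$$
So $\mu\ge mf$. In both cases (\ref{der}) has the stated sign, which proves the lemma.

\medskip
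For (i): In our sample, $X\sim\Bin(m,r)$ and $K\sim\mathrm{NB}(m,f)$. They are independent, since the predictions on the positives are independent of the labels and of the predictions on the negatives.

Let $X'$ count the true positives with mark at most $c/u$. Since $c+K_c$ increases with $c$, the definition of $Y$ gives
$$\{Y\ge u\}=\{X'-K_c\ge c\}.$$
By thinning, $X'\sim\Bin(m,r')$ and $K_c\sim\mathrm{NB}(m,f')$ independently, with $r'=cr/u$ and $f'=\kappa cf/m$. Moreover,
$$r'=p(1+\kappa f)=p(1+mf'/c).$$
Thus $P(Y\ge u)=H(f')$, while $H(0)=P(\Bin(m,p)\ge c)$. Lemma 1 gives the result.

\medskip
For (ii): Let $\kl(x,p)=x\log(x/p)+(1-x)\log\{(1-x)/(1-p)\}$. Zubkov and Serov (2013), following Alfers and Dinges (1984), prove that for integers $1\le j\le m-1$ and $0<p<1$,
\begin{equation}\label{zs}
P(\Bin(m,p)<j)\le\Phi\Big(\mathrm{sgn}(\tfrac jm-p)\sqrt{2m\,\kl(\tfrac jm,p)}\Big)\le P(\Bin(m,p)\le j).
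\end{equation}
Recall that $p\mapsto P(\Bin(m,p)\ge c)$ is the $\mathrm{Beta}(c,m-c+1)$ distribution function. Taking $j=c$ and $p=c/m$ shows that $p_c^-\le c/m$; this is trivial for $c=m$.

Write the interval as $[g(L(Y)),g(R(Y))]$, as in its definition. Both $L$ and $R$ are nondecreasing. If $\rho=0$, then $Y=0$ and $\tau_L=0$. Otherwise let $u$ be the least element of $\{1,\dots,k\}\cup[k,\infty)$ with $L(u)\ge\rho$. Then $\{\tau<\tau_L\}\subset\{Y\ge u\}$ and $p=c\rho/u\le p_c^-\le c/m$. By (i), this event has probability at most $\alpha/2$.

The event $\{\tau>\tau_U\}$ equals $\{R(Y)<\rho\}$, which is empty if $\rho\le p_1^+$. If $p_c^+<\rho\le p_{c+1}^+$ with $c<k$, it is $\{Y<u\}$ with $u=c$. If $\rho>p_k^+$, it is $\{Y<u\}$ with $u=k\rho/p_k^+$. In both cases $p\ge p_c^+$, so (i) again gives the bound $\alpha/2$.

\medskip
For (iii): Let $[\ell_-(x),\ell_+(x)]=\{p:\kl(x,p)\le z^2/(2m)\}$. We claim that
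\begin{equation}\label{lim}
p_c^-\ge\ell_-((c-1)/m),\qquad p_c^+\le\ell_+(c/m).
\end{equation}
The first is trivial for $c=1$ and the second for $c=m$. In the other cases (\ref{zs}) gives these bounds for the beta quantiles. Also, by $\kl(x,p)\le(x-p)^2/\{p(1-p)\}$,
$$\kl\Big(\frac cm,\frac{c+1}{m+1}\Big)\le\frac{m-c}{m^2(c+1)}\le\frac{z^2}{2m}.$$
This proves (\ref{lim}).

Let $0\le x_-<x_+\le1$. Let $G$ be a Lipschitz function on $[\ell_-(x_-),\ell_+(x_+)]$ such that, almost everywhere,
\begin{equation}\label{G}
0\le G'(p)\le1/b,\qquad G'(p)^2p(1-p)\le W .
\end{equation}
We show that
\begin{equation}\label{len}
G(\ell_+(x_+))-G(\ell_-(x_-))\le2z\sqrt{W/m}+(x_+-x_-)/b .
\end{equation}
Let $x$ be the point of $[x_-,x_+]$ nearest to $1/2$. Write $\ell_\pm=\ell_\pm(x)$ and $\Delta=\arcsin\sqrt{\ell_+}-\arcsin\sqrt{\ell_-}$. By concavity of the logarithm,
\begin{align*}
z^2/m&=\kl(x,\ell_-)+\kl(x,\ell_+)\\
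&\ge-2\log\big\{\sqrt{\ell_-\ell_+}+\sqrt{(1-\ell_-)(1-\ell_+)}\big\}=-2\log\cos\Delta\ge\Delta^2 .
\end{align*}
The derivative of $\theta\mapsto G(\sin^2\theta)$ is at most $2\sqrt W$. Hence $G(\ell_+)-G(\ell_-)\le2z\sqrt{W/m}$.

Implicit differentiation gives
$$\ell_-'(y)=\frac{\ell_-(y)\{1-\ell_-(y)\}}{y-\ell_-(y)}\int_{\ell_-(y)}^y\frac{ds}{s(1-s)},$$
which lies in $(0,1]$ for $0<y\le1/2$. By symmetry, $\ell_+'\in(0,1]$ on $[1/2,1)$. The choice of $x$ therefore gives $0\le\ell_-(x)-\ell_-(x_-)\le x-x_-$ and $0\le\ell_+(x_+)-\ell_+(x)\le x_+-x$. Together with $G'\le1/b$, this proves (\ref{len}).

By (\ref{gw}), $G=g$ satisfies (\ref{G}). If $Y<k$, apply (\ref{lim}) and (\ref{len}) with $x_-=\max\{Y-1,0\}/m$ and $x_+=(Y+1)/m$.

If $Y\ge k$, take $x_-=(k-1)/m$ and $x_+=k/m$. When $a\le b$ we have $k=m$, the interval lies in $[g(p_m^-),1]$, and $G=g$ again suffices. When $a>b$, take $G(p)=g(tp)$ with $t=Y/k$. It remains to check (\ref{G}) for this $G$.

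Evaluating $w$ at $1/4$ shows that
\begin{equation}\label{Wlow}
bW\ge27/256>0.3^2 .
\end{equation}
For $p\le x$ we have $\kl(x,p)\ge(x-p)^2/(2x)$. Also $b/a-2/m\le x_-\le b/a$. Hence
$$
\ell_-(x_-)\ge x_--z\sqrt{\frac{x_-}m}\ge\frac ba\Big(1-\frac2{bm}-\frac z{\sqrt{bm}}\Big)\ge\frac ba\Big(1-\frac\eta{0.3}\Big)\ge\frac{2b}{3a}.
$$
For $p\ge2b/(3a)$ we have $G'(p)\le tb/(b+atp)^2\le1/(4ap)\le1/b$, and
$$
G'(p)^2p(1-p)\le\frac{1-p}{16a^2p}\le\frac{5a-2}{32a^2b}\le\frac{25}{256b}<W .
$$
So (\ref{len}) applies. Q.E.D.

\subsection{Proof of Proposition 3}

Extra data can be ignored, so an accuracy that is achievable with $m$ positives is achievable with more.

For (i): Split the sample into $m$ iid blocks, each ending with a positive. A block contains $X_*\sim\Bin(1,r)$ true positives and, independently, $K_*\sim\mathrm{NB}(1,f)$ false positives. Put $D=b+(1-b)X_*+aK_*$. The plug-in estimator is $\sum X_*/\sum D$. It lies above or below $s$ according to the sign of the sum of the variables $\xi_s=(X_*-sD)/ED$, and $E\xi_s=\tau-s$.

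The variable $X_*-\tau D$ is a sum of centered iid terms over a block of mean length $1/EZ$. Wald's second identity gives $\mathrm{var}\,\xi_\tau=\nu EZ\le W$, the variance being $0$ if $\tau\in\{0,1\}$. Since $ED\ge\min\{b,1\}+af$ and $EK_*^4\le24(1+f)^4$, the fourth moments of $X_*/ED$ and $D/ED$ are bounded uniformly over all distributions. So $\xi_{\tau\pm\eps}$ have bounded fourth moments and variance at most $W+O(\eps)$.

Let $\eps\sqrt m\to t>z\sqrt W$. Take any sequence of distributions, and pass to a subsequence along which the variance converges. Lyapunov's theorem, or Chebyshev's inequality if the limit is $0$, shows that each tail probability has limit at most $\Phi(-t/\sqrt W)<\alpha/2$. This proves the upper bound.

For the lower bound, consider the distributions with no true negatives. Their blocks form a two-parameter exponential family, in which the plug-in estimator is the maximum likelihood estimator. The information bound for $\tau$ is thus $\nu EZ$. Given $0<t<z\sqrt W$, choose $0<r<1$ and $f>0$ with $t<z\sqrt{\nu EZ}$. The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) gives, for every sequence of estimators,
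$$\liminf_{m\to\infty}\ \sup_P P(\sqrt m|T-\tau|>t)\ge2\Phi(-t/\sqrt{\nu EZ})>\alpha .$$
This proves (i).

\medskip
{\em Three facts used for (ii) and (iii).} From now on $a+b=1$, and $m$ depends on $\eps$ in any way such that $m/m_0\to1$. Write $\sigma=\sqrt w$. Fix a closed interval $J\subset(0,1/2)$ with $\tau_o$ in its interior. Let $U$ be uniform on $(-1/2,1/2)$ and independent of everything else, let $Y_0\sim\Bin(m,\rho)$, and put
$$\tilde T=g((Y+U)/m),\qquad T_0=g((Y_0+U)/m).$$

We use the classical binomial expansion (Uspensky 1937, Chapter VII). For half-integers $y$, with $s^2=m\rho(1-\rho)$ and $x=(y-m\rho)/s$,
$$P(Y_0\le y)=\Phi(x)+\frac{(1-2\rho)(1-x^2)\varphi(x)}{6s}+O(1/m),$$
uniformly for $\rho$ in compact subsets of $(0,1)$. The distribution function of $Y_0+U$ interpolates these values linearly. The approximating function has second derivative $O(1/m)$ in $y$, so the formula holds for $Y_0+U$ at all real $y$. Expanding $g^{-1}$ to second order, we get
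\begin{equation}\label{edge}
P\Big(T_0\le\tau+\frac{x\sigma(\tau)}{\sqrt m}\Big)=\Phi(x)-\frac{B(\tau,x)\varphi(x)}{\sigma(\tau)\sqrt m}+O(1/m),
\end{equation}
where $B(\tau,x)=B_0(\tau)+B_2(\tau)x^2$ with smooth $B_0,B_2$. So the $\Phi(x)$ quantile of $T_0$ is
\begin{equation}\label{quant}
Q(\tau,x)=\tau+\frac{x\sigma(\tau)}{\sqrt m}+\frac{B(\tau,x)}m+O(m^{-3/2}).
\end{equation}
Both formulas are uniform for bounded $x$ and for $\tau$ in compact subsets of $(0,1)$. The following facts hold for small $\eps$.

(A) {\em If $\tau\in J$ and $\eps/2\le x\le2\eps$, then $P(\tilde T>\tau+x)\le P(T_0>\tau+x)$ and $P(\tilde T\le\tau-x)\le P(T_0\le\tau-x)$.}

On $J$, both $\rho$ and $\kappa\rho=a\tau/(1-a\tau)$ are below $1$ and bounded away from it. Given $U$, the two events are therefore of the form $\{Y\ge c\}$ and $\{Y<c\}$, with integers $1\le c\le k$. These integers lie above and below $m\rho$, respectively, at a distance of order $\sqrt m$. Proposition 2(i) applies.

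(B) {\em Fix $\vartheta>0$ and let $x=\eps+o(\eps)$. Then $P(\tilde T>\tau+x)$ and $P(\tilde T\le\tau-x)$ are below $\alpha/2$ for all distributions with $|\tau-\tau_o|\ge\vartheta$.}

It suffices to treat a sequence of distributions along which $\rho$ converges and the event is nonempty. The event is contained in $\{Y\ge u\}$ or $\{Y<u\}$, respectively, for a positive integer $u=mg^{-1}(\tau\pm x)+O(1)$. With $c,p$ as in Proposition 2(i), $c-mp=(c/u)(u-m\rho)$. Now write $\rho,\tau$ for the limits, and put $\lambda=1/\max\{1,\kappa\rho\}$. Then
$$c/u\to\lambda,\qquad p\to\lambda\rho,\qquad (c-mp)/\sqrt m\to\pm\lambda z\sqrt W/g'(\rho).$$
So Proposition 2(i) applies. The binomial bound tends to $\Phi(-z\sqrt{W/\tilde w})$, where $\tilde w=g'(\rho)^2\rho(1-\lambda\rho)/\lambda$. If $\tilde w=0$, the limit is $0$ by Chebyshev's inequality. If $\lambda=1$, then $\tilde w=w(\tau)<W$. Otherwise, by $\rho g'(\rho)\le1/(4a)$ and (\ref{Wlow}),
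$$\tilde w=(\kappa-1)\{\rho g'(\rho)\}^2\le\frac{2a-1}{16a^2b}\le\frac1{16b}<W .$$
The limit is thus below $\alpha/2$ in every case.

(C) {\em Let $T$ be an estimator in the binomial model, and let $x_1,x_2$ range over a bounded set. For all but countably many $t\in J$, the inequalities $P_{t-\eps}(T>t)\le\Phi(-x_1)$ and $P_{t+\eps}(T<t)\le\Phi(-x_2)$ imply $Q(t-\eps,x_1)\le Q(t+\eps,-x_2)$.}

Here the subscript is the value of $\tau$. Exclude the atoms of the $m+1$ conditional laws of $T$ given $X$. By the Neyman--Pearson lemma, $\{T_0>Q(t-\eps,x_1)\}$ is a most powerful test of $t-\eps$ against $t+\eps$ at level $\Phi(-x_1)$. Its type II error is then at most that of $\{T>t\}$, which is at most $\Phi(-x_2)$. This is the claim.

Finally, for a nondecreasing function $\psi$ with $\psi(t)-t$ bounded, define the estimator $T_\psi=\inf\{t:\tilde T\le\psi(t)\}$. It satisfies
\begin{equation}\label{inv}
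\{T_\psi>t\}\subset\{\tilde T>\psi(t)\},\qquad\{T_\psi<t\}\subset\{\tilde T\le\psi(t)\}.
\end{equation}

\medskip
For (ii): Consider the condition
\begin{equation}\label{feas}
Q(t-\eps,z)\le Q(t+\eps,-z)\quad\text{for all }t\in J .
\end{equation}
By (C) and continuity, it is necessary for central accuracy in the binomial model. We show that it is sufficient in the full model.

For $t\in J$, let $\psi(t)$ be the point of $[Q(t-\eps,z),Q(t+\eps,-z)]$ nearest to $t$. For other $t$, let $\psi(t)=t$. By (\ref{quant}), the endpoints of this interval are $t\mp\eps\{1-\sqrt{w(t)/W}\}+o(\eps)$. So $\psi(t)=t+o(\eps)$ uniformly, and $\psi(t)=t$ near the ends of $J$. On $J$, $\psi$ is the median of three nondecreasing functions. Hence $\psi$ is nondecreasing everywhere.

For $\tau$ in a small fixed neighborhood of $\tau_o$, we have $\psi(\tau+\eps)\ge Q(\tau,z)$ and $\psi(\tau-\eps)\le Q(\tau,-z)$. Then (\ref{inv}) and (A) bound each tail of $T_\psi$ by $\alpha/2$. For all other $\tau$, (\ref{inv}) and (B) do so. Thus (\ref{feas}) characterizes central accuracy in both models.

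Since $B$ is even in $x$, (\ref{quant}) gives
$$Q(t+\eps,-z)-Q(t-\eps,z)=2\eps-2z\sigma(t)/\sqrt m+O(\eps^3).$$
The minimum over $J$ is $2\eps(1-\sqrt{m_0/m})+O(\eps^3)$. So for some constant $C$, (\ref{feas}) holds if $m\ge m_0+C$ and fails if $m\le m_0-C$. Both $m^c$ and $m^c_{\rm bin}$ are therefore $m_0+O(1)$. In this range they are determined by the same condition, so they are equal.

\medskip
For (iii): Take $m=\lceil m_0(1-2\delta\eps)\rceil$ with fixed $\delta>0$, and write $v=\tau-\tau_o$. Since $h=-(\log w)''(\tau_o)/2$, we have on $J$
\begin{equation}\label{loc}
\eps\sqrt m/\sigma(\tau)=z(1-\delta\eps+hv^2/2)+O(\eps^2+|v|^3).
\end{equation}
We show that, for small $\eps$, accuracy is possible in the full model if $\delta<\sqrt h/z$, and impossible in the binomial model if $\delta>\sqrt h/z$.

{\em Upper bound.} Choose $\delta<\delta_1<\sqrt h/z$, and let
$$\psi(t)=t+\delta_1\eps\,\max\{-\eps^{1/3},\min\{t-\tau_o,\eps^{1/3}\}\}.$$
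The interval $I=(\psi(\tau-\eps),\psi(\tau+\eps)]$ has its center within $\delta_1\eps(|v|+\eps)$ of $\tau$. Its half length is $\eps(1+\delta_2\eps)$, where $0\le\delta_2\le\delta_1$, and $\delta_2=\delta_1$ if $|v|\le\eps^{1/3}-\eps$. Measured from $\tau$ in units of $\sigma(\tau)/\sqrt m$, its center $y$ and half length $x$ satisfy
$$x=z\{1+(\delta_2-\delta)\eps+hv^2/2\}+O(\mathcal R),\qquad y^2\le z^2\delta_1^2v^2+O(\mathcal R),$$
where $\mathcal R=\eps^2+\eps|v|+|v|^3$.

The correction term in (\ref{edge}) is even, so it contributes $O(\eps|y|)=O(\mathcal R)$ to $P(T_0\in I)$. Also
$$\Phi(y+x)-\Phi(y-x)=2\Phi(x)-1-x\varphi(x)y^2+O(y^4).$$
Therefore
$$P(T_0\in I)\ge1-\alpha+z\varphi(z)\{2(\delta_2-\delta)\eps+(h-z^2\delta_1^2)v^2\}-O(\mathcal R).$$
Either $\delta_2=\delta_1$ or $v^2\ge\eps^{2/3}/4$. In both cases the term in braces is at least a fixed positive multiple of $\eps+v^2$. So $P(T_0\in I)\ge1-\alpha$ for $|v|\le\vartheta$, where $\vartheta$ is small and fixed. By (\ref{inv}) and (A), $P(|T_\psi-\tau|>\eps)\le\alpha$ there. Since $\psi(t)=t+o(\eps)$ uniformly, (B) covers $|v|\ge\vartheta$.

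{\em Lower bound.} Suppose $T$ is accurate in the binomial model along a sequence $\eps\to0$. Define $x_1(\tau),x_2(\tau)\in(0,2z+1]$ by
\begin{align*}
\Phi(-x_1(\tau))&=\max\{P_\tau(T>\tau+\eps),\Phi(-2z-1)\},\\
\Phi(-x_2(\tau))&=\max\{P_\tau(T<\tau-\eps),\Phi(-2z-1)\}.
\end{align*}
Put $S=x_1+x_2-2z$ and $y=(x_1-x_2)/2$. At each $\tau$, either $S\ge1$ or $\Phi(-x_1)+\Phi(-x_2)\le\alpha$.

For $x>0$, the sum $\Phi(-x-y)+\Phi(-x+y)$ decreases strictly in $x$ and increases strictly in $|y|$. It equals $\alpha$ along a curve $x=z+zy^2/2+O(y^4)$. Consequently $S\ge0$, $S\ge zy^2-O(y^4)$, and $S$ is bounded away from $0$ when $y$ is. Since $y$ is bounded, completing the square gives
\begin{equation}\label{sq}
S-2\lambda|y|\ge-(1+o(1))\lambda^2/z\qquad\text{as }\lambda\downarrow0,
\end{equation}
uniformly in $\tau$ and $\eps$.

Apply (C) with $x_1(t-\eps)$ and $x_2(t+\eps)$, and write $y_1=x_1(t-\eps)-z$ and $y_2=x_2(t+\eps)-z$. By (\ref{quant}) and the evenness of $B$,
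$$(2z+y_1+y_2)\sigma(t)\le2\eps\sqrt m+O(\eps|y_1-y_2|+\eps^2).$$
By (\ref{loc}), there is thus a constant $C$ such that, for almost all $t\in J$,
\begin{equation}\label{pt}
y_1+y_2-C\eps(|y_1|+|y_2|)\le-2z\delta\eps+zh(t-\tau_o)^2+C(\eps^2+|t-\tau_o|^3).
\end{equation}

Let $\pi$ be the $N(\tau_o,s^2)$ density with $s^2=\eps/(z\sqrt h)$. Integrate (\ref{pt}) against $\pi$ over $|t-\tau_o|\le\eps^{1/3}$. The right side gives $(\sqrt h-2z\delta)\eps+o(\eps)$.

On the left, substitute $\tau=t-\eps$ in the $y_1$ terms and $\tau=t+\eps$ in the $y_2$ terms. Resetting the range of integration to $|v|\le\eps^{1/3}$ costs $o(\eps)$, because $y_1,y_2$ are bounded and $\pi$ is exponentially small near the ends. Write $\pi(\tau\pm\eps)=\bar\pi(\tau)\{1\pm\lambda(\tau)\}$, so that
$$|\lambda|=\tanh(\eps|v|/s^2)\le z\sqrt h\,|v| .$$
We have $x_1-z=S/2+y$ and $x_2-z=S/2-y$. Up to $o(\eps)$, the left side is therefore at least
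\begin{align*}
\int\bar\pi\{(1-2C\eps)S-2(|\lambda|+2C\eps)|y|\}\,d\tau
&\ge-\frac{1+o(1)}z\int\bar\pi\,(|\lambda|+2C\eps)^2d\tau\\
&\ge-zhs^2+o(\eps)=-\sqrt h\,\eps+o(\eps),
\end{align*}
where the first inequality is (\ref{sq}). Comparing the two sides gives $-\sqrt h\le\sqrt h-2z\delta$, that is, $\delta\le\sqrt h/z$.

The critical value is thus $\delta=\sqrt h/z$, for which $2\delta\eps m_0=2zW\sqrt h/\eps$.

Q.E.D.

\section*{References}

\begin{description}

\item Alfers, D. and Dinges, H. (1984). A Normal Approximation for Beta and Gamma Tail Probabilities. Z. Wahrscheinlichkeitstheorie verw. Gebiete 65, 399--420.

\item Bartroff, J. and Chakraborty, A. (2025). Shortest Fixed-Width Confidence Intervals for a Bounded Parameter: The Push Algorithm. arXiv:2511.13694.

\item Clopper, C. J. and Pearson, E. S. (1934). The Use of Confidence or Fiducial Limits Illustrated in the Case of the Binomial. Biometrika 26, 404--413.

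\item Goutte, C. and Gaussier, E. (2005). A Probabilistic Interpretation of Precision, Recall and F-score, with Implication for Evaluation. ECIR 2005, LNCS 3408, 345--359.

\item Haldane, J. B. S. (1945). On a Method of Estimating Frequencies. Biometrika 33, 222--225.

\item Hodges, J. L. and Lehmann, E. L. (1950). Some Problems in Minimax Point Estimation. Annals of Mathematical Statistics 21, 182--197.

\item Hoeffding, W. (1956). On the Distribution of the Number of Successes in Independent Trials. Annals of Mathematical Statistics 27, 713--721.

\item Hsu, C.-Y., Liu, Q. and Shyr, Y. (2025). A Unified Framework for Statistical Inference and Power Analysis of Single and Comparative $F_\beta$ Scores. Preprint.

\item Jiang, W. (2020). Statistical Formulas for F Measures. arXiv:2012.14894.

\item Jiang, W. (2026). Statistical Views on Average Precision: Confidence Intervals and Test-Set Sizes. arXiv:2612.21154.

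\item Jiang and Yuan (2026). As cited in Jiang (2026), Section 1.

\item Lam, K. F. Y., Gopal, V. and Qian, J. (2023). Confidence Intervals for the $F_1$ Score: A Comparison of Four Methods. arXiv:2309.14621.

\item Levit, B. Ya. (1980). On Asymptotic Minimax Estimates of the Second Order. Theory of Probability and Its Applications 25, 552--568.

\item Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A Triply Efficient Finite-Sample Confidence Interval for Bounded Means. arXiv:2607.18661.

\item Takahashi, K., Yamamoto, K., Kuchiba, A. and Koyama, T. (2022). Confidence Interval for Micro-Averaged $F_1$ and Macro-Averaged $F_1$ Scores. Applied Intelligence 52, 4961--4972.

\item Tversky, A. (1977). Features of Similarity. Psychological Review 84, 327--352.

\item Uspensky, J. V. (1937). Introduction to Mathematical Probability. New York: McGraw-Hill.

\item van der Vaart, A. W. (1998). Asymptotic Statistics. Cambridge University Press.

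\item Vlassis and Thomas (2026). An Exact Distribution-Free Test for Means of Nonnegative Random Variables. Preprint.

\item Ye, N., Chai, K. M. A., Lee, W. S. and Chieu, H. L. (2012). Optimizing F-measure: A Tale of Two Approaches. arXiv:1206.4625.

\item Zubkov, A. M. and Serov, A. A. (2013). A Complete Proof of Universal Inequalities for the Distribution Function of the Binomial Law. Theory of Probability and Its Applications 57, 539--544. arXiv:1207.3838.

\end{description}

\end{document}
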